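# DROP Revisited: A Short Proof and a Correction of the Multi-task Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The DROP estimator of Shen, Ji, Li, Yang and Shi (2026) penalizes each node-wise regression by the product of its residual norm and its $\ell_1$ norm. Their main theorem asserts a basic inequality, a prediction error bound and a cone constraint. The theorem cannot be proved in full, because **the cone constraint is false**: under the stated assumptions it can fail with probability arbitrarily close to one. We derive the first two assertions and a corrected cone constraint from one identity and three elementary inequalities. For the unconstrained estimator, we show that the prediction bound holds task by task and without its remainder term. Under a condition that excludes interpolation, we also obtain a cone constraint with no remainder and an $\ell_2$ error bound.

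**Keywords:** Multi-task learning, Nodewise regression, Distributionally robust optimization, Square-root Lasso, Cone constraint, Counterexample

## 1. Introduction

Sparse regression is a common route to learning a Gaussian graphical model: each variable is regressed on the others, and the nonzero coefficients are read as edges (Meinshausen and Bühlmann, 2006). Shen et al. (2026) pool these regressions and use a penalty motivated by Wasserstein distributional robustness. Their principal theoretical result, the multi-task theorem in their Section 4.2, bounds the error of the resulting DROP estimator when the tasks are dependent.

The penalty differs from that of the Lasso in one important respect: it shrinks with the residual. To see the effect, take the design $\sqrt n\,I_n$ and true coefficients zero. The objective vanishes only at the vector that fits the noise exactly. The estimator is therefore dense, however large the tuning parameter is. A cone constraint, by contrast, says that the error is concentrated on the true support.

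This example raises three questions. (i) What is needed to prove the prediction bound? (ii) Does the asserted cone constraint hold? (iii) If not, what replaces it? Our answers are as follows.

- **A Short Proof:** One identity gives the basic inequality, the prediction bound with its original constants, and a corrected cone constraint (Theorem 1). It applies to any feasible set containing the truth. The whole argument is Appendix A.1. It uses no optimality conditions, no convexity and no earlier result on the Lasso.
- **Sharper Bounds:** Without constraints, the prediction bound needs no remainder. For jointly Gaussian noise, it holds at the stated confidence level whenever that level is at least $1/2$. An additional condition yields the original cone constraint and an $\ell_2$ rate (Theorem 2).
- **Counterexamples:** Under the original assumptions the cone constraint fails, and changing its constants does not help (Theorem 3). Some restriction on the confidence level is also necessary (Proposition 1).

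Section 2 recalls the claim and the related literature. Section 3 states the positive results, Section 4 states the counterexamples, and Section 5 summarizes what is and is not proved. All proofs are in the Appendix.

## 2. Background and Related Work

### 2.1 The Multi-Task DROP Estimator

Write $\langle v,w\rangle_n=v^\top w/n$ and $\|v\|_n=\|v\|_2/\sqrt n$. The model is
$$
y_i=X_i\beta_i^*+\varepsilon_i,\qquad i=1,\dots,p,
$$
with fixed designs $X_i\in\mathbb R^{n\times p}$. A precision matrix $K\succ0$ determines vectors $\beta_i(K)\in\mathbb R^p$, with entry $-K_{ij}/K_{ii}$ at $j\ne i$ and entry $0$ at $j=i$. The truth is $\beta_i^*=\beta_i(K^*)$, with support $S_i$ of size $s_i$.

For $\lambda>0$ and $b\in\mathbb R^p$, put
$$
R_i(b)=\|y_i-X_ib\|_n,\qquad F_i(b)=R_i(b)^2+\lambda R_i(b)\|b\|_1 .
$$
A DROP estimator $\hat\beta$ is any minimizer of $\sum_iF_i(\beta_i)$ over a set $\mathcal B$ containing $\beta^*$.

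Shen et al. minimize over $\beta$ but write the coefficients as functions of $K$. We cover both readings: the unconstrained set $\mathcal B_{\rm free}=(\mathbb R^p)^p$, and $\mathcal B_{\rm graph}=\{\beta(K):K\succ0\}$. Throughout,
$$
\Delta_i=\hat\beta_i-\beta_i^*,\quad d_i=\|X_i\Delta_i\|_n,\quad r_i=R_i(\hat\beta_i),\quad e_i=\|\varepsilon_i\|_n,\quad g_i=\tfrac1n\|X_i^\top\varepsilon_i\|_\infty .
$$
The following are their Assumptions 3–5.

**Assumption 1** (Noise). Each row of the matrix $E=(\varepsilon_1,\dots,\varepsilon_p)$ is centered Gaussian. There are constants $c>0$ and $C_\varepsilon\in(0,1)$, with $\lambda>c/\sqrt n$, such that
$$
\mathcal A_1=\Big\{\tfrac1p\textstyle\sum_ie_i^2\le c,\ \ \max_ie_i\le C_\varepsilon\Big\}
$$
has probability at least $1-M_c$.

**Assumption 2** (Score). The event $\mathcal A_2=\{\max_ig_i\le\lambda/2\}$ has probability at least $1-M_c$.

**Assumption 3** (Restricted eigenvalue). There is $\psi>0$ such that $\sum_i\|X_ih_i\|_n^2\ge\psi\sum_i\|h_i\|_2^2$ whenever $\sum_i\|h_{i,S_i^c}\|_1\le3\sum_i\|h_{i,S_i}\|_1$.

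Their theorem claims that, under Assumptions 1 and 2, with probability at least $1-M_c$,
$$
\sum_iF_i(\hat\beta_i)\le\sum_iF_i(\beta_i^*),\tag{B}
$$
$$
\sum_id_i^2\le\lambda(1+C_\varepsilon)\sum_i\|\Delta_i\|_1+\lambda\sum_id_i\|\hat\beta_i\|_1 .\tag{P}
$$
With Assumption 3 added, it also claims
$$
\sum_i\|\Delta_i\|_1\le\frac2{1-C_\varepsilon}\sum_i\|\Delta_{i,S_i}\|_1+\frac1{1-C_\varepsilon}\sum_id_i\|\hat\beta_i\|_1 .\tag{C}
$$

The proof is deferred to an appendix that is absent from the version available to us, and we know of no other proof. We therefore cannot compare the arguments line by line. The last term of (P) suggests that Shen et al. also use the triangle inequality $e_i-r_i\le d_i$, and we claim no novelty for that step.

### 2.2 The Lasso and the Square-Root Lasso

Comparing the objective at the estimator and at the truth, then splitting the $\ell_1$ norm over the support, is the standard Lasso argument. See Bickel et al. (2009), and Lounici et al. (2011) for several tasks. Improving constants through first-order optimality is also standard (Koltchinskii et al., 2011).

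The work closest to our correction is that of Belloni et al. (2011) on the square-root Lasso. They require the tuning parameter to dominate the self-normalized score $g_i/e_i$, and they motivate this by asking when the estimator vanishes under the null model. We borrow that condition, the null-model test, and the tangent bound for the residual norm.

Conditions that keep the residual away from zero appear in Stucky and van de Geer (2017). Conditions on the ratio of $\lambda\|\beta^*\|_1$ to the noise level appear in van de Geer and Stucky (2015).

### 2.3 Distributionally Robust Regression

The exact Wasserstein-robust regression objective has the form $(R+\tfrac\lambda2\|b\|_1)^2$ (Blanchet et al., 2019). Stefansson et al. (2026) prove error bounds for it and show that the minimum-norm interpolant is optimal only for small radii. The DROP objective omits the term $\tfrac{\lambda^2}4\|b\|_1^2$, so those results do not transfer. Once that term is removed, every interpolant is a global minimizer for every $\lambda$.

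## 3. Statistical Properties of DROP

We begin with two deterministic facts about one task and then pass to several tasks.

### 3.1 Single-Task Learning

In this subsection the index $i$ is omitted.

**Lemma 1.** *For every $\hat\beta\in\mathbb R^p$, whether or not it is a minimizer,*
$$
d^2+(\lambda e-2g)\|\Delta\|_1\le F(\hat\beta)-F(\beta^*)+2\lambda e\|\Delta_S\|_1+\lambda d\|\hat\beta\|_1 .\tag{1}
$$

**Lemma 2.** *If $\hat\beta$ minimizes $F$ over $\mathbb R^p$, then*
$$
d^2\le\max\{g+\lambda e/2,\ \lambda e\}\,\|\Delta\|_1 .
$$

### 3.2 Multi-Task Learning

Summing Lemma 1 over the tasks gives the corrected theorem.

**Theorem 1.** *Let $\hat\beta$ be a DROP estimator over any set $\mathcal B$ containing $\beta^*$.*

1. (Basic Inequality). *Inequality* (B) *always holds.*
2. (Prediction Error Bound). *Inequality* (P) *holds on $\mathcal A_1\cap\mathcal A_2$.*
3. (Corrected Cone Constraint). *Let $\theta\in(0,1)$. On the event $\mathcal G_\theta=\{2g_i\le\theta\lambda e_i\text{ for all }i\}$,*
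$$
\sum_ie_i\|\Delta_i\|_1\le\frac2{1-\theta}\sum_ie_i\|\Delta_{i,S_i}\|_1+\frac1{1-\theta}\sum_id_i\|\hat\beta_i\|_1 .
$$

**Remark 1.** With $\theta=C_\varepsilon$, part 3 is (C) with weights $e_i$. Inequality (1) explains why the hypothesis must change. To give a cone, the coefficient $\lambda e_i-2g_i$ must be positive. Assumption 2 bounds it below only by $\lambda(e_i-1)$, and Assumption 1 makes that bound negative.

**Remark 2.** The two assumptions use the same symbol $M_c$. If it is meant to bound the probability that either event fails, part 2 is exactly the original claim. If the assumptions are read separately, the union bound gives $1-2M_c$. Part 1 of the next theorem recovers $1-M_c$ under the separate reading.

Let $m_i=\min_bR_i(b)$ be the least-squares residual norm, and define
$$
\mathcal H_\theta=\Big\{m_i>0\ \text{ and }\ \big(2+\lambda\|\beta_i^*\|_1/e_i\big)g_i\le\theta\lambda m_i\ \text{ for all }i\Big\}.
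$$
Since $m_i\le e_i$, we have $\mathcal H_\theta\subseteq\mathcal G_\theta$.

**Theorem 2.** *Let $\hat\beta$ be a DROP estimator over $\mathcal B_{\rm free}$.*

1. (Task-wise Prediction Bound). *On $\mathcal A_1\cap\mathcal A_2$,*
$$
d_i^2\le\lambda(1+C_\varepsilon)\|\Delta_i\|_1\qquad\text{for all }i.\tag{2}
$$
*Suppose that Assumptions 1 and 2 hold with $M_c\le1/2$ and that $E$ is jointly Gaussian, as it is when its rows are independent. Then* (2)*, and hence* (P)*, holds with probability at least $1-M_c$.*

2. (Cone Constraint without Remainder). *Let $\theta\in(0,1)$. On $\mathcal H_\theta$,*
$$
\|\Delta_i\|_1\le\frac2{1-\theta}\|\Delta_{i,S_i}\|_1\qquad\text{for all }i.
$$
*In particular,* (C) *holds on $\mathcal H_{C_\varepsilon}$.*

3. ($\ell_2$ Error Bound). *Under Assumption 3, on $\mathcal H_{1/2}$,*
$$
\frac1p\sum_i\|\Delta_i\|_2^2\le\frac{16\lambda^2}{\psi^2}\cdot\frac1p\sum_ie_i^2s_i .
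$$

**Remark 3.** The new events are likely when $\lambda$ is a large multiple of the usual rate $\sqrt{(\log p)/n}$. Suppose that $\varepsilon_i\sim\mathcal N(0,\sigma_i^2I_n)$ with $\sigma_i>0$, with arbitrary dependence across tasks. Suppose also that every design column has $\|\cdot\|_n$-norm at most one. Then
$$
\mathbb P(\mathcal G_\theta)\ge1-p\exp(-n/32)-2p^2\exp(-n\theta^2\lambda^2/128).
$$
The same bound holds for $\mathcal H_\theta$ if, in addition, $\operatorname{rank}X_i\le n/2$ and $\lambda\|\beta_i^*\|_1\le\sigma_i$ for all $i$. See Appendix A.4.

## 4. Counterexamples

### 4.1 The Cone Constraint

**Theorem 3.** *Fix any $C_\varepsilon\in(0,1)$ and $M_c\in(0,1)$. Each setting below contains a model with i.i.d. Gaussian noise that satisfies Assumptions 1–3 with these constants and $\psi=1$. In that model, with probability at least $1-M_c$, a DROP estimator exists and every DROP estimator violates* (C).

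1. (Square Design). *$\mathcal B=\mathcal B_{\rm free}$, $p=n$ is large, $X_i=\sqrt n\,I_n$, and the true graph is a path.*
2. (Low Dimension). *$\mathcal B=\mathcal B_{\rm free}$, $n\ge p$ are arbitrary, $X_i^\top X_i=nI_p$, and the true graph is empty.*
3. (Precision Matrix Constraint). *$\mathcal B=\mathcal B_{\rm graph}$, $n$ and $\lambda$ are arbitrary, $p=2n+1$, and the true graph is empty.*

Any choice $M_c<1/2$ contradicts the original claim.

**Remark 4.** In settings 2 and 3, the proof works with any two coefficients on the right of (C) that depend only on $n,p,\psi,C_\varepsilon,M_c$. Setting 2 shows that excluding interpolation is not enough to save (C). Settings 1 and 3 show that enlarging $\lambda$ is not enough either. The event $\mathcal H_\theta$ addresses both obstacles.

### 4.2 The Confidence Level

The restriction on $M_c$ in Theorem 2 cannot simply be deleted.

**Proposition 1.** *Let $\mathcal B=\mathcal B_{\rm free}$. There is a model with independent Gaussian noise rows that satisfies Assumptions 1 and 2 for some $M_c<1$, and in which* (P) *has probability less than $1-M_c$.*

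## 5. Discussion

The basic inequality always holds. The prediction bound holds, with its original constants, whenever the two assumed events occur. The cone constraint is false under both readings of the estimator. Theorems 1 and 2 replace it, using hypotheses that compare the score with the noise level.

One point about probabilities remains open. Under the separate reading of the assumptions, we obtain the exact level $1-M_c$ for (P) only for the unconstrained estimator, with jointly Gaussian noise and $M_c\le1/2$. In the remaining cases we prove $1-2M_c$.

All our results concern global minimizers of the objective analyzed by Shen et al. They do not address the output of that paper's reweighted coordinate descent algorithm or its empirical findings.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1 and Theorem 1

Put $u=\langle\varepsilon,X\Delta\rangle_n$. Since $y-X\hat\beta=\varepsilon-X\Delta$, we have $r^2=e^2-2u+d^2$. Hence
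$$
d^2=F(\hat\beta)-F(\beta^*)+2u+\lambda e\big(\|\beta^*\|_1-\|\hat\beta\|_1\big)+\lambda(e-r)\|\hat\beta\|_1 .
$$
Hölder's inequality and the triangle inequality give
$$
u\le g\|\Delta\|_1,\qquad\|\beta^*\|_1-\|\hat\beta\|_1\le2\|\Delta_S\|_1-\|\Delta\|_1,\qquad e-r\le d,\tag{3}
$$
where the middle bound uses $\hat\beta_{S^c}=\Delta_{S^c}$. Substituting (3) into the identity proves (1).

Inequality (B) holds because $\beta^*$ is feasible. Summing (1) over the tasks and using (B),
$$
\sum_id_i^2+\sum_i(\lambda e_i-2g_i)\|\Delta_i\|_1\le2\lambda\sum_ie_i\|\Delta_{i,S_i}\|_1+\lambda\sum_id_i\|\hat\beta_i\|_1 .
$$
For part 2, use $\|\Delta_{i,S_i}\|_1\le\|\Delta_i\|_1$ and $2g_i+\lambda e_i\le\lambda(1+C_\varepsilon)$. For part 3, drop $\sum_id_i^2$ and use $\lambda e_i-2g_i\ge\lambda(1-\theta)e_i$. ∎

### A.2 Proof of Lemma 2

For every $b\in\mathbb R^p$,
$$
r^2-R(b)^2\le\lambda R(b)\|b-\hat\beta\|_1 .\tag{4}
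$$
This is trivial if $r\le R(b)$. Otherwise, $F(\hat\beta)\le F(b)$ bounds the left side by
$$
\lambda R(b)\|b\|_1-\lambda r\|\hat\beta\|_1\le\lambda R(b)\big(\|b\|_1-\|\hat\beta\|_1\big),
$$
and (4) follows from the triangle inequality.

Take $b_t=\beta^*+t\Delta$ with $t<1$, so that $R(b_t)^2=e^2-2tu+t^2d^2$. Dividing (4) by $1-t$ gives
$$
(1+t)d^2-2u\le\lambda R(b_t)\|\Delta\|_1 .
$$
If $r\le e$, let $t\uparrow1$ to obtain $2d^2\le(2g+\lambda e)\|\Delta\|_1$.

If $r>e$, then $d>0$ and $2u<d^2$. The choice $t=2u/d^2$ gives $R(b_t)=e$, so $d^2\le\lambda e\|\Delta\|_1$. ∎

### A.3 Proof of Theorem 2

The objective separates over $\mathcal B_{\rm free}$, so each $\hat\beta_i$ minimizes $F_i$.

*Part 1.* Since $C_\varepsilon<1$, Lemma 2 gives (2) on the event
$$
\mathcal A'=\{\max_ig_i\le\lambda,\ \ \max_ie_i\le2C_\varepsilon\}\supseteq\mathcal A_1\cap\mathcal A_2 .
$$
Both maxima are seminorms of $E$, and both thresholds are twice those in the assumptions. By the union bound, it suffices to show that every seminorm $N$ and every $t>0$ satisfy
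$$
\mathbb P(N(E)>t)\le\tfrac12\quad\Longrightarrow\quad\mathbb P(N(E)>2t)\le\tfrac12\,\mathbb P(N(E)>t).\tag{5}
$$

We use the Gaussian concentration inequality of Sudakov and Tsirelson (1974) and Borell (1975). It states that if $Z$ is a standard Gaussian vector, $f$ is $\tau$-Lipschitz and $\mathbb P(f(Z)\le t)\ge1/2$, then
$$
\mathbb P(f(Z)>t+x)\le1-\Phi(x/\tau)\qquad\text{for all }x>0,
$$
where $\Phi$ is the standard normal distribution function.

Write $E$ as a linear image of $Z$. Then $N(E)=\max_{v\in W}|v^\top Z|$ for a compact set $W$. Let $\tau=\max_{v\in W}\|v\|_2$; the case $\tau=0$ is trivial. Concentration gives $\mathbb P(N(E)>2t)\le1-\Phi(t/\tau)$. A single $v\in W$ of length $\tau$ gives $\mathbb P(N(E)>t)\ge2(1-\Phi(t/\tau))$. These two bounds prove (5).

*Part 2.* Omit the index $i$. On $\mathcal H_\theta$ we have $e\ge m>0$ and $r\ge m$. By Cauchy–Schwarz,
$$
er\ge\langle\varepsilon,\varepsilon-X\Delta\rangle_n=e^2-u,
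$$
so $e-r\le g\|\Delta\|_1/e$. Together with $F(\hat\beta)\le F(\beta^*)$ and (3), this yields
$$
\begin{aligned}
0\le d^2&\le2u+\lambda(e-r)\|\beta^*\|_1+\lambda r\big(\|\beta^*\|_1-\|\hat\beta\|_1\big)\\
&\le\big(2+\lambda\|\beta^*\|_1/e\big)g\|\Delta\|_1+\lambda r\big(2\|\Delta_S\|_1-\|\Delta\|_1\big)\\
&\le\lambda r\big(2\|\Delta_S\|_1-(1-\theta)\|\Delta\|_1\big).
\end{aligned}
$$
Divide by $\lambda r>0$.

*Part 3.* Part 2 gives $\|\Delta_i\|_1\le4\|\Delta_{i,S_i}\|_1$, so Assumption 3 applies to $\Delta$. Since $2g_i\le\lambda e_i$, Lemma 2 gives
$$
d_i^2\le\lambda e_i\|\Delta_i\|_1\le4\lambda e_i\sqrt{s_i}\,\|\Delta_i\|_2 .
$$
Therefore
$$
\psi\sum_i\|\Delta_i\|_2^2\le\sum_id_i^2\le4\lambda\Big(\sum_ie_i^2s_i\Big)^{1/2}\Big(\sum_i\|\Delta_i\|_2^2\Big)^{1/2},
$$
which rearranges to the claim. ∎

### A.4 Proof of Remark 3

Each coordinate of $X_i^\top\varepsilon_i/n$ is centered Gaussian with variance at most $\sigma_i^2/n$. Hence $g_i\le\theta\lambda\sigma_i/8$ for all $i$, except with probability at most $2p^2\exp(-n\theta^2\lambda^2/128)$.

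We also use $\mathbb P(\chi_k^2\le k/2)\le\exp(-k/16)$ (Laurent and Massart, 2000, Lemma 1). For $k\ge n/2$, it gives $\mathbb P(\chi_k^2<n/4)\le\exp(-n/32)$. Thus $e_i\ge\sigma_i/2$ for all $i$, except with probability at most $p\exp(-n/32)$. These bounds on $g_i$ and $e_i$ imply $\mathcal G_\theta$.

Under the rank condition, $nm_i^2/\sigma_i^2$ is $\chi_k^2$ with $k\ge n/2$. So $e_i\ge m_i\ge\sigma_i/2$ for all $i$, with the same exceptional probability. Then
$$
(2+\lambda\|\beta_i^*\|_1/e_i)g_i\le4g_i\le\theta\lambda m_i ,
$$
which is $\mathcal H_\theta$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 3

Let the entries of $E$ be i.i.d. $\mathcal N(0,\sigma^2)$. Inequality (C) says that $\sum_iV_i\le0$, where
$$
V_i=(1-C_\varepsilon)\|\Delta_i\|_1-2\|\Delta_{i,S_i}\|_1-d_i\|\hat\beta_i\|_1 .
$$
In each setting we show that, with probability tending to one, $\mathcal A_1\cap\mathcal A_2$ occurs, a minimizer exists, and every minimizer has $V_i>0$ for all $i$. In the first two settings, orthogonality gives Assumption 3 with $\psi=1$.

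*Setting 1.* Let $K^*$ be tridiagonal, with diagonal entries $1$ and adjacent entries $-1/4$. Then $K^*\succ0$, $s_i\le2$ and $\|\beta_i^*\|_1\le1/2$. Fix $0<\sigma<\min\{C_\varepsilon,1-C_\varepsilon\}$ and $c=1$. Take any $\lambda\ge5\sqrt{(\log n)/n}$, and let $n\to\infty$.

Chernoff bounds and a union bound over the $n$ tasks give, in probability,
$$
\max_i|e_i-\sigma|\to0,\qquad\max_i\Big|\tfrac1n\|\varepsilon_i\|_1-\sigma\sqrt{2/\pi}\Big|\to0 .\tag{6}
$$
Thus $\mathbb P(\mathcal A_1)\to1$. Also $g_i=\|\varepsilon_i\|_\infty/\sqrt n$, so
$$
\mathbb P(\mathcal A_2^c)\le2n^2\exp\big(-n\lambda^2/(8\sigma^2)\big)\to0 .
$$

The function $F_i$ is nonnegative and vanishes only at $y_i/\sqrt n$. Hence $\Delta_i=\varepsilon_i/\sqrt n$ and $d_i=\|\Delta_i\|_2=e_i$. Using $\|\Delta_{i,S_i}\|_1\le\sqrt2\,e_i$ and $\|\hat\beta_i\|_1\le\tfrac12+\|\Delta_i\|_1$, we get
$$
V_i\ge(1-C_\varepsilon-e_i)\frac{\|\varepsilon_i\|_1}{\sqrt n}-\Big(2\sqrt2+\frac12\Big)e_i .
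$$
By (6), $\min_iV_i\to\infty$ in probability.

*Setting 2.* Take $K^*=I_p$. Then $\beta^*=0$ and
$$
V_i=(1-C_\varepsilon-d_i)\|\hat\beta_i\|_1 .\tag{7}
$$
For $\sigma<1$, set $c=\sigma$ and $\lambda=\sqrt{\sigma/n}$, so that $\lambda>c/\sqrt n$. Let $\sigma\to0$ with $n$ and $p$ fixed.

The variables $e_i/\sigma$ and $g_i/\sigma$ are almost surely positive, and their joint law does not depend on $\sigma$. So, with probability tending to one, $\mathcal A_1\cap\mathcal A_2$ occurs and
$$
2g_i>\lambda e_i,\qquad2e_i<1-C_\varepsilon\qquad\text{for all }i.
$$

A minimizer exists because $F_i$ is continuous and coercive. Choose a signed coordinate vector $v$ with $\langle\varepsilon_i,X_iv\rangle_n=g_i$. As $t\downarrow0$,
$$
F_i(tv)=F_i(0)-t(2g_i-\lambda e_i)+O(t^2),
$$
so $\hat\beta_i\ne0$. Moreover, $r_i^2\le F_i(\hat\beta_i)\le F_i(0)=e_i^2$. Hence $d_i\le r_i+e_i\le2e_i<1-C_\varepsilon$, and (7) gives $V_i>0$.

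*Setting 3.* Read indices modulo $p=2n+1$. Let columns $i+1,\dots,i+n$ of $X_i$ form $\sqrt n\,I_n$, and let the other columns be zero. Take $K^*=I_p$. The cone in Assumption 3 is then $\{0\}$, so that assumption holds with $\psi=1$. Fix $\lambda$, put $c=\lambda/2$, and let $\sigma\to0$.

Every unordered pair of distinct indices equals $\{i,i+k\}$ for exactly one pair $(i,k)$ with $1\le k\le n$. We may therefore define a symmetric matrix $B$ with zero diagonal by
$$
B_{i,i+k}=B_{i+k,i}=(\varepsilon_i)_k/\sqrt n .
$$
With probability tending to one, $\mathcal A_1\cap\mathcal A_2$ occurs, $I_p-B\succ0$, and $0<e_i<1-C_\varepsilon$ for all $i$.

On this event, $X_i\beta_i(I_p-B)=\varepsilon_i=y_i$ for every $i$. The minimum over $\mathcal B_{\rm graph}$ is thus zero and is attained. Every minimizer satisfies $X_i\hat\beta_i=\varepsilon_i$, so $\hat\beta_i\ne0$ and $d_i=e_i$. Again (7) gives $V_i>0$. ∎

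In settings 2 and 3, the supports are empty, $\hat\beta\neq0$, and $\max_id_i\to0$ in probability. This proves the first assertion of Remark 4.

### B.2 Proof of Proposition 1

Fix $C_\varepsilon\in(0,1)$. Let $p=2$, $c=1$ and $\lambda=2/\sqrt n$. Let $x,x',x''$ be $\sqrt n$ times the first three coordinate vectors of $\mathbb R^n$.

Take $X_1=(x'',x)$ and $X_2=(x,x'')$. Let $K^*$ have diagonal entries $2$ and off-diagonal entries $-1$, so that $X_i\beta_i^*=x/2$. With independent standard normal variables $Z_1,Z_2$, set
$$
\varepsilon_1=\lambda TZ_1x,\qquad\varepsilon_2=2TZ_2x' .
$$
Fix $T>0$ and let $n\to\infty$. Then
$$
\mathbb P(\mathcal A_1)\to q_T:=\mathbb P(2T|Z_2|\le C_\varepsilon),\qquad\mathbb P(\mathcal A_2)=\mathbb P(2T|Z_1|\le1)\ge q_T .
$$

Task 1 is interpolated, so $d_1=\|\Delta_1\|_1=\lambda T|Z_1|$.

In task 2, the fitted coefficient of $x''$ is zero, because $x''$ is orthogonal to both $y_2$ and $x$. The coefficient of $x$ is $\tfrac12-\delta$, where $\delta$ minimizes
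$$
\delta^2+\lambda\,(e_2^2+\delta^2)^{1/2}\,\big|\tfrac12-\delta\big| .
$$
Since $g_2=0$, Lemma 2 gives $|\delta|\le\lambda e_2\to0$. Almost surely $e_2>0$, so for large $n$ the stationarity condition reads
$$
\delta\Big(2+\frac{\lambda(\frac12-\delta)}{r_2}\Big)=\lambda r_2 .
$$
Hence $\delta/\lambda\to e_2/2=T|Z_2|$.

For both tasks, therefore, $d_i/\lambda=\|\Delta_i\|_1/\lambda\to T|Z_i|$ and $\|\hat\beta_i\|_1\to\tfrac12$ almost surely. If (P) holds for infinitely many $n$, then dividing it by $\lambda^2$ and taking limits gives
$$
T^2(Z_1^2+Z_2^2)\le\big(\tfrac32+C_\varepsilon\big)\,T\,(|Z_1|+|Z_2|).
$$
This forces $Z_1^2+Z_2^2\le16/T^2$, an event of probability at most $8/T^2$. By Fatou's lemma, the upper limit of the probability of (P) is at most $8/T^2$.

Since $q_T$ has order $1/T$, we can choose $T$ with $q_T/2>8/T^2$. The proposition follows with $1-M_c=q_T/2$ and $n$ large. ∎
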